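\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{envdef}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\allowdisplaybreaks

\begin{document}
\title{Offline Learning of Decision Functions without Monotonicity: $N$ Players Need $N$ Times the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data is needed to learn equilibrium decision functions in convex Lipschitz games with expectation constraints, without assuming monotonicity. Under a second-moment assumption, for every compact convex class of decision functions, the minimax error of $N$ players with $n$ samples equals that of one player with $n/N$ samples, up to logarithmic factors. The common rate is an explicit function of the fat-shattering dimension, and equilibria of the empirical game attain it. The result covers finite-dimensional spans, kernel classes and nonparametric classes. For sufficiently rich classes it is also tight under bounded noise. The lower bound holds for all learning methods, even if only two of the $N$ players face uncertain costs. Two is the threshold: for scalar decisions, a game with one uncertain player can be learned from a number of samples logarithmic in $N$.
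\end{abstract}

\section{Introduction}
In many multiplayer decision problems, the players observe auxiliary features before acting, while other random quantities that affect their costs remain hidden. A strategy is then a decision function mapping features to decisions. When the underlying distribution is unknown, equilibrium decision functions must be learned from historical data.

Huang and Hu \cite{huang} formulated this offline problem for games with expectation constraints, building on the single-agent approach of \cite{bertsimas}. For regularized monotone games and finite-dimensional function spaces, they proved that the empirical equilibrium converges almost surely. Their proof covers the joint coefficient space by a net, so the implied sample size grows with the number $N$ of players. They proposed reproducing kernel Hilbert spaces (RKHS) as the next step.

How much of this cost is intrinsic? Each sample reveals the entire cost function of every player for one scenario. A profile chosen independently of the data can therefore be tested for equilibrium at a cost only logarithmic in $N$. Moreover, a learner needs just one equilibrium, and one always exists. In stochastic convex optimization, well-chosen methods avoid the cost of uniform convergence altogether \cite{shalev,feldman}. We show that in general games they cannot.

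\textit{Contributions:}
We characterize the minimax error for every compact convex class $\cH$ of decision functions. Up to a factor $\log^2(en)$, it is
\[
\sup_{0<\delta\le1}\ \delta\,\min\Big\{1,\sqrt{N\fat(\delta)/n}\Big\},
\]
where $\fat$ is the fat-shattering dimension of $\cH$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus the number of players multiplies the complexity of the class. For $d$ hat basis functions, the sample complexity is $\Theta(Nd/\varepsilon^2)$, with no logarithmic loss. For RKHS balls it is $\widetilde\Theta(N/\varepsilon^2)$. For Lipschitz functions of $p\ge2$ features it is $\widetilde\Theta(N/\varepsilon^p)$, even under bounded noise.

The factor $N$ does not arise from having $N$ costs to estimate. In our hard games, all but two players have costs that are known exactly once the feature is observed. In contrast, for scalar decisions and a single uncertain player, a continuation method reduces the factor $N$ to $\log N$ (Theorem~\ref{thm:one}).

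\textit{Related Work:}
Uniform convergence bounds for sampled games appear in \cite{areyan,cousins}. The lower bounds discussed in \cite{cousins} concern estimating all utilities, not finding one equilibrium. Stochastic approximation methods such as \cite{iusem} rely on monotonicity-type conditions. Our upper bound uses standard chaining, and its factor $\sqrt N$ is the one in the vector contraction inequality of Foster and Rakhlin \cite{foster}.

The main work is in the lower bound. Hiding the end of a path in a fixed-point problem goes back to Hirsch, Papadimitriou and Vavasis \cite{hpv}; see also Lin and Sternfeld \cite{lin}. Babichenko \cite{babichenko} and Rubinstein \cite{rubinstein} developed this idea for games, using imitation gadgets and, in the latter, error-correcting codes. Players who report local information about the path appear in Babichenko and Rubinstein \cite{br}. Those lower bounds limit queries, time or communication, whereas our learner has unrestricted access to every sampled game. Random masks were used in \cite{shalev,feldman} to defeat empirical minimization, and rare large samples were used for oracle lower bounds in \cite{arjevani}. The fixed-transcript argument in Theorem~\ref{thm:one} is in the spirit of \cite{blum}.

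\textit{Notations:}
We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The map $\omega$ clips a real number to $[-1,1]$, and $e_v$ is a standard basis vector. The symbols $Pf$ and $P_nf$ denote population and sample means. The letters $c,C$ denote positive absolute constants whose values may change.

\section{Problem Setup and Preliminaries}
\subsection{Problem Setup and Finite-Sample Approximations}
A scenario $\xi=(X,Y)$ consists of an observable feature $X$, taking values in a compact metric space $\mathcal X$, and an unobservable factor $Y$. Player $i\in[N]$ chooses a decision function $a^i\in\cH$. Under the profile $a=(a^1,\dots,a^N)$, it pays $J^i(a(X);\xi)$. Its feasible set is
\[
\mathbb A^i=\{b\in\cH\mid \E\,h^i(b(X);\xi)\le0\}.
\]
The functions $J^i,h^i$ are known and measurable. The law $P$ of $\xi$ is unknown. We call player $i$ \emph{uncertain} if $J^i$ depends on $Y$.

A \emph{learner} is any possibly randomized map from $n$ i.i.d.\ scenarios to a profile in $\cH^N$. One example returns a Nash equilibrium of the \emph{empirical game with margin $\kappa$}, in which player $i$ minimizes its sample-average cost over
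\begin{equation}\label{eq:emp}
A^i_n=\{b\in\cH\mid P_n h^i(b(X);\xi)\le-\kappa\}.
\end{equation}

\subsection{Standing Assumptions and Solution Concept}
\begin{assumption}\label{as:H}
The set $\cH\subset\mathcal C(\mathcal X)$ is convex and compact in the supremum norm, and has diameter $2$.
\end{assumption}
\begin{assumption}\label{as:J}
Each $J^i(z;\xi)$ is convex in $z^i$, and
\[
|J^i(z;\xi)-J^i(z';\xi)|\le\Lambda(\xi)\norm{z-z'}_\infty,\qquad \E\Lambda^2\le1 .
\]
\end{assumption}
\begin{assumption}\label{as:h}
Each $h^i(\cdot;\xi)$ is convex and $1$-Lipschitz, and $|h^i(b(X);\xi)|\le1$ for all $b\in\cH$. For a given $\gamma\in(0,1]$, each player has some $b^i_\circ\in\cH$ with $\E h^i(b^i_\circ(X);\xi)\le-\gamma$.
\end{assumption}
The numerical constants only fix the units. Unconstrained games correspond to $h^i\equiv-1$. We speak of \emph{bounded noise} when $\Lambda\le1$.

The gain of player $i$ from deviating to $b$ is
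\[
D_{i,a,b}(\xi)=J^i(a(X);\xi)-J^i(b(X),a^{-i}(X);\xi).
\]
For a feasible profile, put
\[
\gap(a)=\max_{i\in[N]}\ \sup_{b\in\mathbb A^i}PD_{i,a,b}\in[0,2].
\]
This vanishes exactly at Nash equilibria. Infeasible profiles are assigned the worst value, $2$.

\begin{envdef}
The minimax error $\cE(N,n)$ is the infimum of all $\varepsilon$ such that, for every $N$-player game, some learner achieves $\gap\le\varepsilon$ with probability at least $3/4$ under every $P$ satisfying Assumptions~\ref{as:J} and~\ref{as:h}. Restricting to bounded noise defines $\cE_b(N,n)\le\cE(N,n)$.
\end{envdef}

The fat-shattering dimension $\fat(\delta)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $t_1,\dots,t_d$ with the following property: for every $\sigma\in\{\pm1\}^d$, some $b\in\cH$ satisfies $\sigma_k(b(x_k)-t_k)\ge\delta$ for all $k$. By Assumption~\ref{as:H}, $1\le\fat(\delta)<\infty$ for $0<\delta\le1$. For real $\nu>0$, define the nonincreasing functions
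\begin{align*}
\rho(\nu)&=\sup_{0<\delta\le1}\delta\min\{1,\sqrt{\fat(\delta)/\nu}\},\\
\rho_b(\nu)&=\sup_{0<\delta\le1}\delta\min\{1,\fat(\delta)/\nu\}.
\end{align*}

\section{Deviation Results for Finite-Sample Approximations}
Costs depend on all $N$ decision functions, while each constraint depends on only one. Their estimation errors differ accordingly. The proofs for this section are in Appendix~A.

\begin{lemma}\label{le:dev}
Suppose Assumptions~\ref{as:H} to~\ref{as:h} hold. For a suitable absolute constant $C$, set
\[
\kappa_J=C\log^2(en)\,\rho\Big(\frac nN\Big),\quad
\kappa=C\log^2(en)\,\rho\Big(\frac n{\log(eN)}\Big).
\]
With probability at least $3/4$, for all $i$, $a$ and $b$,
\[
|(P_n-P)D_{i,a,b}|\le\kappa_J,\quad |(P_n-P)h^i(b(X);\xi)|\le\kappa .
\]
If $\cH$ lies in a $d$-dimensional space, one may instead take $\kappa_J=\kappa=C\sqrt{Nd/n}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
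Suppose Assumptions~\ref{as:H} to~\ref{as:h} hold. If $\kappa\le\gamma/2$, then on the event of Lemma~\ref{le:dev} the empirical game with margin $\kappa$ has an equilibrium, and all its equilibria are feasible with $\gap\le\kappa_J+4\kappa/\gamma$. In all cases,
\[
\cE(N,n)\le\kappa_J+\frac{4\kappa}{\gamma}.
\]
In particular, $\cE(N,n)\le C\gamma^{-1}\log^2(en)\,\rho(n/N)$.
\end{theorem}

\section{Minimax Analysis of Offline Learning}
\subsection{The Optimal Rate}
Our main result is that no learner does substantially better. The proofs for this subsection and the next are in Appendix~B.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every class satisfying Assumption~\ref{as:H} and all $N,n\ge1$,
\[
\cE(N,n)\ge c\,\rho(n/N),\qquad \cE_b(N,n)\ge c\,\rho_b(n/N).
\]
Both bounds hold already for unconstrained games with at most two uncertain players.
\end{theorem}

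Applying Theorems~\ref{thm:upper} and~\ref{thm:lower} to $(N,Nn)$ and $(1,n)$ gives the following comparison.

\begin{corollary}
The errors $\cE(N,Nn)$ and $\cE(1,n)$ agree up to a factor $C\gamma^{-1}\log^2(eNn)$.
\end{corollary}

Table~\ref{tab} lists examples. For $d$ hat functions with coefficients in $[-1,1]$, we have $\fat(\delta)=d$. For the unit ball of an RKHS with a continuous kernel $k$ and $\max_xk(x,x)=1$, averaging over signs gives $1\le\fat(\delta)\le\delta^{-2}$. For linear functions of norm at most one on the unit ball of $\R^d$, the coordinate vectors give in addition $\fat(\delta)\ge\min\{d,\lfloor\delta^{-2}\rfloor\}$. For $1$-Lipschitz functions from $[0,1]^p$ to $[-1,1]$, $\fat(\delta)$ is of order $\delta^{-p}$.

\begin{table}[t]
\centering
\caption{Minimax errors for $n\ge N$ and fixed $\gamma,p$, up to $\log^2(en)$. The first row has no logarithmic loss.}
\label{tab}
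\begin{tabular}{lcc}
\toprule
Class $\cH$ & $\cE(N,n)$ & $\cE_b(N,n)$\\
\midrule
$d\le n/N$ hat functions & $\sqrt{Nd/n}$ & $\gtrsim Nd/n$\\
RKHS ball & $\sqrt{N/n}$ & $\gtrsim N/n$\\
Linear, dimension $d\ge n/N$ & $\sqrt{N/n}$ & $\sqrt{N/n}$\\
Lipschitz on $[0,1]^p$, $p\ge2$ & $(N/n)^{1/p}$ & $(N/n)^{1/p}$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound also holds if each player records its own cost function on its own $n$ independent scenarios and all records are pooled. In the hard games, only $2n$ of these $Nn$ records carry information about $P$.

\subsection{Construction of the Hard Games}
At each shattered feature value, an equilibrium will encode the end of an exponentially long path. An informative sample shows a random half of the path. With too few samples, many pieces are never shown, and the resulting loose ends cannot be told apart from the true end.

\textit{The network.}
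Let $m\ge2$ and $M=2^m$. Take terminals $0,\dots,M-1$ and one leaf for each ordered pair of terminals. For each terminal $u$, add a complete binary tree directed from $u$ to the leaves $(u,\cdot)$, and another directed from the leaves $(\cdot,u)$ to $u$. All these trees have disjoint inner vertices. The resulting graph has a vertex set $V$ with $|V|\le3M^2$, and its degrees are at most $4$. Label the edges $f$ at each vertex $u$ by distinct numbers $l(u,f)\in\{1,2,4,8\}$.

The \emph{wire} from terminal $u$ to terminal $v$ runs through the out-tree of $u$ to the leaf $(u,v)$, and then through the in-tree of $v$. An ordering of the terminals that starts with $0$ gives a simple directed path $\pi=(v_0,\dots,v_\ell)$ consisting of $M-1$ wires. Below, ``path'' always means a path of this form.

\begin{lemma}\label{le:hide}
Let $\pi$ be uniformly random. Suppose each of $t$ observations shows each wire of $\pi$ independently with probability $1/2$. Any guess based on these observations equals $v_\ell$ with probability at most $2^{t+1}/M$.
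\end{lemma}

\textit{A map that detects the end.}
Let $\chi:\R\to\R^V$ interpolate linearly between the values $\chi(k)=e_{v_k}$, and be constant on each side of $[0,\ell]$. The cone
\[
\cK_\pi=\{\theta\chi(s)\mid\theta\ge0,\ 0\le s\le\ell\}
\]
has one two-dimensional face for each edge of $\pi$. Let $\alpha$ rise linearly from $0$ to $1$ on $[1/4,3/4]$, and let $\beta$ rise linearly from $-1/2$ to $1/2$ on $[5/8,3/4]$. Extend both continuously by constants. For $p=\theta\chi(s)\in\cK_\pi$, let $\tau(p)=\theta\min\{s,1\}$ be its mass outside $v_0$, and define
\begin{equation}\label{eq:T}
T_\pi(p)=\alpha(\theta)\,\chi(s+\beta(\theta))+(1-8\tau(p))_+\,e_{v_0}.
\end{equation}
Heavy points move forward and light points move backward. The last term removes the fixed points near the start.

\begin{lemma}\label{le:cone}
For every $p\in\cK_\pi$, we have $T_\pi(p)\in\cK_\pi$ and $\norm{T_\pi(p)}_1\le2$. If $\norm{T_\pi(p)-p}_1\le1/100$, then $T_\pi(p)=e_{v_\ell}$.
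\end{lemma}

\textit{Two scalar reports.}
For $y\in\R^V$ and distinct $u,v\in V$, define the margins
\begin{align*}
\mu_u(y)&=\big(y_u-\max_{v'\ne u}(y_{v'})_+\big)_+,\\
\mu_{uv}(y)&=\big(\min\{y_u,y_v\}-\max_{v'\ne u,v}(y_{v'})_+\big)_+ .
\end{align*}
At most one vertex and one unordered pair have positive margins. If both do, the vertex belongs to the pair. Hence
\[
\Pi_\pi(y)=\sum_{u\in\pi}\mu_u(y)e_u+\sum_{uv\in\pi}\mu_{uv}(y)(e_u+e_v),
\]
with sums over the vertices and edges of $\pi$, lies in $\cK_\pi$. Substitution shows that $\Pi_\pi$ is the identity on $\cK_\pi$. Put $g_\pi=T_\pi\circ\Pi_\pi$.

For any set $F$ of edges, define the report $R^F(y)\in\R^2$ by
\[
R^F=\frac1{60}\sum_{f=uv\in F}\big(l(u,f)\mu_u+l(v,f)\mu_v,\ \mu_{uv}\big).
\]
It is additive in $F$, and lies in $[0,1/2]^2$ when $\norm y_\infty\le2$. The next lemma shows that $g_\pi(y)$ depends on the unknown path only through these two numbers.

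\begin{lemma}\label{le:report}
There is an absolute constant $L\ge1$ such that, for all $y,y'$, all edge sets $F$ and all paths $\pi,\pi'$,
\begin{align*}
\norm{R^F(y)-R^F(y')}_1&\le\norm{y-y'}_\infty,\\
\norm{g_\pi(y)-g_\pi(y')}_1&\le L\norm{y-y'}_\infty,\\
\norm{g_\pi(y)-g_{\pi'}(y')}_1&\le L\norm{y-y'}_\infty\\
&\quad+L\norm{R^\pi(y)-R^{\pi'}(y')}_1 .
\end{align*}
\end{lemma}

\textit{Encoding by $N$ players.}
Set $\eta=1/(400L^2)$ and $K=\lfloor(N-2)/2\rfloor$. By Hoeffding's inequality and a union bound, if $|V|^2e^{-\eta^2K/2}<1$ there are vectors $c_v\in\{\pm1\}^K$ with $|\langle c_u,c_v\rangle|\le\eta K$ for all $u\ne v$. Since $|V|^2\le9\cdot16^m$, there are absolute constants $c_1,N_0$ such that $m=\lfloor c_1N\rfloor\ge8$ is admissible for all $N\ge N_0$. Define
\[
\Enc p=\frac12\sum_{v}p_vc_v,\qquad [\Dec w]_v=\frac2K\langle w,c_v\rangle .
\]
If $\norm p_1\le2$, then $\Enc p\in[-1,1]^K$ and $\norm{\Dec\Enc p-p}_\infty\le2\eta$.

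Using McShane's extension formula \cite{mcshane}, define for $j\in[K]$
\begin{align*}
G_j(y,r)=\omega\Big(\inf_{\pi,y'}\big\{&[\Enc g_\pi(y')]_j+L\norm{y-y'}_\infty\\
&+L\norm{r-R^\pi(y')}_1\big\}\Big).
\end{align*}
The map $G$ does not depend on the unknown path. Each $G_j$ is $L$-Lipschitz for the norm $\norm y_\infty+\norm r_1$, and Lemma~\ref{le:report} gives
\begin{equation}\label{eq:G}
G(y,R^\pi(y))=\Enc g_\pi(y)\quad\text{for all }\pi,y.
\end{equation}
For $w,w'\in[-1,1]^K$ and $r\in[-1,1]^2$, let $y=\Dec w'$ and
\[
\Delta_\pi=\frac{\norm{w-G(y,r)}_1+\norm{w'-w}_1}{K}+\norm{r-R^\pi(y)}_1 .
\]

\begin{lemma}\label{le:decode}
If $\Delta_\pi\le\eta$, then $v_\ell$ is the unique largest coordinate of $\Dec w'$.
\end{lemma}

Each coordinate of $(w,w',r)$ will be controlled by one player, who tries to match its target in $\Delta_\pi$. Only the two players controlling $r$ have targets that depend on $\pi$.

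\subsection{Continuation and a Single Uncertain Player}
Let $\cH$ consist of the constants in $[-1,1]$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, unconstrained games with two uncertain players have sample complexity $\Theta(N/\varepsilon^2)$ for small $\varepsilon$. With one uncertain player, we can use the following form of Browder's continuation theorem.

\begin{theorem}[\cite{mascolell}]\label{thm:browder}
Let $U\subset\R^k$ be nonempty, compact and convex. Let $\Psi:[-1,1]\times U\rightrightarrows U$ have a closed graph and nonempty convex values. Then $\{(t,u)\mid u\in\Psi(t,u)\}$ has a connected subset meeting both $t=-1$ and $t=1$.
\end{theorem}

Bisection along this connected set gives an exponential improvement in $N$. The proof is in Appendix~C.

\begin{theorem}\label{thm:one}
Let $\cH$ consist of the constants in $[-1,1]$. Consider an unconstrained game satisfying Assumption~\ref{as:J} in which only $J^1$ depends on $\xi$. For $0<\varepsilon\le1$, some learner achieves $\gap\le\varepsilon$ with probability at least $3/4$ whenever
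\[
n\ge C\varepsilon^{-2}\log\big(eN\log(e/\varepsilon)\big).
\]
\end{theorem}

\section{Conclusion}
Without monotonicity, learning an equilibrium among $N$ players takes $N$ times as much data as learning a single decision function, up to logarithms. This holds for every compact convex class under a second-moment assumption, and two uncertain players suffice to cause it. Under bounded noise, our bounds match only when $\rho_b$ and $\rho$ are comparable, as in the last two rows of Table~\ref{tab}. For $d$ hat functions and bounded noise, they give the optimal dependence on $N$ and $d$, but leave the sample complexity between $Nd/\varepsilon$ and $Nd/\varepsilon^2$. We do not close this gap.

\begin{thebibliography}{99}
\bibitem{huang} Y. Huang and J. Hu, ``Offline learning of decision functions in multiplayer games with expectation constraints,'' arXiv:2402.15724, 2024.
\bibitem{bertsimas} D. Bertsimas and N. Koduri, ``Data-driven optimization: A reproducing kernel Hilbert space approach,'' \emph{Oper. Res.}, 2022.
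\bibitem{shalev} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, ``Stochastic convex optimization,'' in \emph{COLT}, 2009.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{areyan} E. Areyan Viqueira, C. Cousins, E. Upfal, and A. Greenwald, ``Learning equilibria of simulation-based games,'' arXiv:1905.13379, 2019.
\bibitem{cousins} C. Cousins, B. Mishra, E. Areyan Viqueira, and A. Greenwald, ``Computational and data requirements for learning generic properties of simulation-based games,'' arXiv:2208.06400, 2022.
\bibitem{iusem} A. Iusem, A. Jofr\'e, R. Oliveira, and P. Thompson, ``Extragradient method with variance reduction for stochastic variational inequalities,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{foster} D. Foster and A. Rakhlin, ``$\ell_\infty$ vector contraction for Rademacher complexity,'' arXiv:1911.06468, 2019.
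\bibitem{hpv} M. Hirsch, C. Papadimitriou, and S. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, 1989.
\bibitem{lin} P.-K. Lin and Y. Sternfeld, ``Convex sets with the Lipschitz fixed point property are compact,'' \emph{Proc. AMS}, 1985.
\bibitem{babichenko} Y. Babichenko, ``Query complexity of approximate Nash equilibria,'' \emph{J. ACM}, 2016.
\bibitem{rubinstein} A. Rubinstein, ``Settling the complexity of computing approximate two-player Nash equilibria,'' in \emph{FOCS}, 2016.
\bibitem{br} Y. Babichenko and A. Rubinstein, ``Communication complexity of approximate Nash equilibria,'' in \emph{STOC}, 2017.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{blum} A. Blum and M. Hardt, ``The ladder: A reliable leaderboard for machine learning competitions,'' in \emph{ICML}, 2015.
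\bibitem{mcshane} E. McShane, ``Extension of range of functions,'' \emph{Bull. AMS}, 1934.
\bibitem{mascolell} A. Mas-Colell, ``A note on a theorem of F. Browder,'' \emph{Math. Program.}, 1974.
\bibitem{srebro} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' in \emph{NeurIPS}, 2010.
\bibitem{alon} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, ``Scale-sensitive dimensions, uniform convergence, and learnability,'' \emph{J. ACM}, 1997.
\bibitem{glicksberg} I. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. AMS}, 1952.
\end{thebibliography}

\section*{Appendix}
\subsection*{A. Proofs for the Deviation Results}

\subsubsection*{1) Proof of Lemma~\ref{le:dev}}
Let $H(\delta)$ be the largest logarithmic $\delta$-covering number of $\cH$ in the maximum norm over $n$ feature values, with centers in $\cH$. For $k\ge1$, put
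\[
I(k)=\inf_{0\le t\le1}\Big\{t+\sqrt{k/n}\int_t^1\sqrt{1+H(\delta)}\,d\delta\Big\}.
\]
We use Dudley's bound in its truncated form \cite{srebro}. If a class has $L^2(P_n)$ norms at most $B$ and covering numbers $\mathcal N(u)$, its empirical Rademacher average, with absolute values, is at most
\[
C\inf_{0\le t\le B}\Big\{t+n^{-1/2}\int_t^B\sqrt{1+\log\mathcal N(u)}\,du\Big\}.
\]

We have $|D_{i,a,b}|\le2\Lambda$.  Changing each of $a^1,\dots,a^N,b$ by at most $\delta$ at the sampled features changes $D_{i,a,b}$ by at most $2\delta\Lambda$. At radius $2\delta(P_n\Lambda^2)^{1/2}$, the class of gains therefore has log covering number at most $\log N+(N+1)H(\delta)$. At radius $\delta$, the constraint class has log covering number at most $\log N+H(\delta)$.

By symmetrization and $\E(P_n\Lambda^2)^{1/2}\le1$, the two uniform deviations have expectations at most $CI(N)$ and $CI(\log(eN))$. By Markov's inequality, with probability at least $3/4$ neither exceeds eight times its bound.

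It remains to estimate $I(k)$. By \cite{alon}, there is an absolute constant $c_0\in(0,1]$ such that
\[
H(\delta)\le C\fat(c_0\delta)\log^2(en/\delta),\qquad 0<\delta\le1 .
\]
Write $\rho=\rho(n/k)$. Since $\fat(1)\ge1$, we have $\rho\ge n^{-1/2}$. If $\rho\ge c_0$, then $I(k)\le1\le\rho/c_0$. Otherwise, for $\delta>\rho/c_0$ the definition of $\rho$ forces $\sqrt{k\fat(c_0\delta)/n}\le\rho/(c_0\delta)$. Thus
\[
I(k)\le\frac\rho{c_0}+C\rho\int_{\rho/c_0}^1\log\frac{en}\delta\,\frac{d\delta}\delta\le C\rho\log^2(en).
\]
In dimension $d$, the volume bound $H(\delta)\le d\log(1+4/\delta)$ gives $I(k)\le C\sqrt{kd/n}$. Finally, $\log(eN)\le N$. \hfill$\square$

\subsubsection*{2) Proof of Theorem~\ref{thm:upper}}
If $\kappa>\gamma/2$, the bound exceeds $2$ and is trivial. Otherwise, on the event of Lemma~\ref{le:dev}, each set \eqref{eq:emp} contains $b^i_\circ$ and is contained in $\mathbb A^i$. These sets are compact and convex. The empirical costs are continuous, and convex in each player's own function. An equilibrium $a$ therefore exists by \cite{glicksberg}.

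Let $b\in\mathbb A^i$, $t=2\kappa/\gamma$ and $b'=(1-t)b+tb^i_\circ$. The expected constraint at $b'$ is at most $-2\kappa$, so $b'\in A^i_n$. Hence $P_nD_{i,a,b'}\le0$. Since $\norm{b-b'}_\infty\le2t$,
\[
PD_{i,a,b}\le PD_{i,a,b'}+2t\le\kappa_J+4\kappa/\gamma .
\]
The last assertion follows from $\kappa\le\kappa_J$. \hfill$\square$

\subsection*{B. Proofs for the Minimax Analysis}

\subsubsection*{1) Proof of Lemma~\ref{le:hide}}
The observations have likelihood $2^{-t(M-1)}$ under every path containing all the observed wires, and likelihood zero otherwise. Suppose $B$ wires are never observed. The observed wires then split the terminals into $B+1$ ordered blocks. Under the posterior, the block containing $0$ comes first, and the other blocks follow in uniformly random order. A guess thus succeeds with conditional probability at most $1/\max\{B,1\}\le2/(B+1)$. Since $B$ is binomial with parameters $M-1$ and $2^{-t}$, we have $\E[1/(B+1)]\le2^t/M$. \hfill$\square$

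\subsubsection*{2) Proof of Lemma~\ref{le:cone}}
If both terms of \eqref{eq:T} are nonzero, then $\theta>1/4$ and $\tau(p)<1/8$. Hence $s<1/2$, and both terms lie in the first face. This proves $T_\pi(p)\in\cK_\pi$. Its mass is $\alpha(\theta)+(1-8\tau(p))_+\le2$.

Now suppose $\norm{T_\pi(p)-p}_1\le\zeta=1/100$. Then
\begin{equation}\label{eq:mass}
|\alpha(\theta)+(1-8\tau(p))_+-\theta|\le\zeta
\end{equation}
and $|\tau(T_\pi(p))-\tau(p)|\le\zeta$. On $[5/8,3/4]$ we have $\alpha(\theta)-\theta\ge1/8$, so \eqref{eq:mass} excludes this range. Three cases remain.

(i) Suppose $\theta<5/8$ and $\tau(p)<1/8$. Either $\alpha(\theta)=0$, or $s<1/2$ and $\beta(\theta)=-1/2$. In both cases $T_\pi(p)$ is a multiple of $e_{v_0}$. Thus $\tau(p)\le\zeta$, and $T_\pi(p)$ has mass at least $1-8\zeta$. This contradicts \eqref{eq:mass}.

(ii) Suppose $\theta<5/8$ and $\tau(p)\ge1/8$. For $s,s'\in[0,\ell]$ with $|s-s'|\le1$, we have $\norm{\chi(s)-\chi(s')}_1\ge|s-s'|$. By \eqref{eq:mass}, $|\alpha(\theta)-\theta|\le\zeta$. Therefore
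\[
\norm{T_\pi(p)-p}_1\ge\theta\min\{s,1/2\}-\zeta\ge\tau(p)/2-\zeta>\zeta,
\]
which is again a contradiction.

(iii) Suppose $\theta>3/4$. Then $\alpha(\theta)=1$ and $\beta(\theta)=1/2$, so $\tau(p)\ge1/2-\zeta$. The last term of \eqref{eq:T} vanishes, and \eqref{eq:mass} gives $|\theta-1|\le\zeta$. Hence
\[
\min\{1/2,\ell-s\}\le\norm{\chi(s+1/2)-\chi(s)}_1\le2\zeta .
\]
It follows that $T_\pi(p)=\chi(s+1/2)=e_{v_\ell}$. \hfill$\square$

\subsubsection*{3) Proof of Lemma~\ref{le:report}}
On the face spanned by $e_{v_k}$ and $e_{v_{k+1}}$, the functions $\theta$ and $\tau$ are linear. The function $s=k+p_{v_{k+1}}/\theta$ is $4$-Lipschitz in $\ell_1$ where $\theta\ge1/4$, and $\alpha$ vanishes elsewhere. Thus $T_\pi$ is $L_0$-Lipschitz in $\ell_1$ on every face, for an absolute constant $L_0$.

Cover $\R^V$ by the closed convex cells on which the order of the coordinates and of the number $0$ is fixed. On a cell whose two largest coordinates are $u,v$, in this order, only $\mu_u$ and $\mu_{uv}$ can be nonzero. Both are $2$-Lipschitz in $\ell_\infty$. On that cell, $\Pi_\pi$ maps into one face, $g_\pi$ is $6L_0$-Lipschitz, and $R^F$ is $1$-Lipschitz. Splitting a segment at cell boundaries proves the first two inequalities.

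Now fix $y$, with $u,v$ as above, and compare $\pi$ with $\pi'$. The point $\Pi_\pi(y)$ is either zero or has position within half an edge of $u$. The map $T_\pi$ shifts this position by at most half an edge. The edges of $\pi$ at $u$, which carry the fixed orientation of the network, therefore determine $g_\pi(y)$. If the two paths have the same edges at $u$, then $g_\pi(y)=g_{\pi'}(y)$.

Otherwise, their sums of labels at $u$ differ, so their first reports differ by at least $\mu_u/60$. There are two subcases.

If both paths or neither contain the edge $uv$, let $p^\circ$ be $\mu_{uv}(e_u+e_v)$ or $0$, respectively. A shift from the midpoint of an edge stays in that edge, so $T_\pi(p^\circ)=T_{\pi'}(p^\circ)$. Each of $\Pi_\pi(y)$ and $\Pi_{\pi'}(y)$ shares a face with $p^\circ$ and is within $\mu_u$ of it. Thus $\norm{g_\pi(y)-g_{\pi'}(y)}_1\le2L_0\mu_u$.

If exactly one path contains $uv$, the second reports differ by $\mu_{uv}/60$. Comparing both values with $T_\pi(0)=T_{\pi'}(0)$ gives $\norm{g_\pi(y)-g_{\pi'}(y)}_1\le2L_0(\mu_u+2\mu_{uv})$.

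In every case,
\[
\norm{g_\pi(y)-g_{\pi'}(y)}_1\le240L_0\norm{R^\pi(y)-R^{\pi'}(y)}_1 .
\]
Together with the first two inequalities, this gives the third. \hfill$\square$

\subsubsection*{4) Proof of Lemma~\ref{le:decode}}
Let $y=\Dec w'$ and $p=g_\pi(y)\in\cK_\pi$. By \eqref{eq:G} and the Lipschitz property of $G$,
\[
\norm{w'-\Enc p}_1/K\le L\Delta_\pi\le L\eta .
\]
Applying $\Dec$ gives $\norm{y-p}_\infty\le2L\eta+2\eta\le1/(100L)$. Since $\Pi_\pi(p)=p$,
\[
\norm{T_\pi(p)-p}_1=\norm{g_\pi(p)-g_\pi(y)}_1\le1/100 .
\]
Lemma~\ref{le:cone} yields $T_\pi(p)=e_{v_\ell}$, so $\norm{y-e_{v_\ell}}_\infty\le1/50$. \hfill$\square$

\subsubsection*{5) Proof of Theorem~\ref{thm:lower}}
Fix $\delta\in(0,1]$. Let $d=\fat(\delta)$, with shattered points $x_k$ and levels $t_k$. The image of $\cH$ under evaluation at these points is compact and convex. By shattering, its support function dominates that of the cube $\prod_k[t_k-\delta,t_k+\delta]$. It therefore contains this cube.

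We build the costs from
\[
\psi(s;f)=\tfrac12\omega(s)^2-\omega(s)f+2|s-\omega(s)|,\qquad |f|\le1 .
\]
The derivative in $s$ equals $-2$, $s-f$ and $2$ on the three successive intervals. Thus $\psi$ is convex and $2$-Lipschitz in $s$. It is affine and $1$-Lipschitz in $f$, and
\begin{equation}\label{eq:psi}
\psi(s;f)-\psi(f;f)\ge\tfrac12(\omega(s)-f)^2 .
\end{equation}
Let $q\in(0,1]$ be chosen below. Put $A=q^{-1/2}$ for the bound on $\cE$, and $A=1$ for the bound on $\cE_b$.

\emph{The game for $N\ge N_0$.}
At feature $x_k$, normalize the decisions by $s^i=(z^i-t_k)/\delta$. Let $(w,w',r)$ list the values $\omega(s^i)$ of the first $2K+2$ players. The factor $Y$ is either a blank symbol or an edge set $F$. With $C_0=2(2+4L)$, the costs are $\delta/C_0$ times
\[
\begin{array}{ll}
\psi(s^i;G_j(\Dec w',r))&\text{for the player controlling }w_j,\\
\psi(s^i;w_j)&\text{for the player controlling }w'_j,\\
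A\,\psi(s^i;2R^F_j(\Dec w'))&\text{for the player controlling }r_j.
\end{array}
\]
The costs in the last line are replaced by zero when $Y$ is blank. All costs vanish at other features, and a leftover player has zero cost.

Only two players are uncertain. Every target lies in $[-1,1]$, is independent of the player's own decision, and is $4L$-Lipschitz in the normalized decisions. Hence the costs are convex in the player's own decision, and we may take $\Lambda=1/2$ on blank scenarios and $\Lambda=A/2$ otherwise.

\emph{The distributions.}
Choose independent uniformly random paths $\pi_1,\dots,\pi_d$. They determine $P$ as follows. The feature is uniform on $\{x_1,\dots,x_d\}$. Given $X=x_k$, the factor $Y$ is blank with probability $1-q$. Otherwise it is the edge set formed by keeping each wire of $\pi_k$ independently with probability $1/2$. Then $\E\Lambda^2\le(1+qA^2)/4\le1$, and $\Lambda\le1$ if $A=1$.

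By additivity, the conditional mean of $2R^F$ is $R^{\pi_k}$. Since $\psi$ is affine in its target, the expected cost at $x_k$ of the player controlling $r_j$ is
\[
\frac{\delta qA}{C_0}\,\psi\big(s^i;R^{\pi_k}_j(\Dec w')\big).
\]

\emph{A small gap reveals the ends.}
Given a profile $a$, let $\Delta_k$ be the value of $\Delta_{\pi_k}$ at its clipped normalized decisions for $x_k$. By the cube property, each player has a deviation in $\cH$ that matches its expected target at all $d$ points. By \eqref{eq:psi}, $qA\le1$ and the Cauchy--Schwarz inequality, each player's mean absolute distance from its targets is at most $\sqrt{2C_0\gap(a)/(\delta qA)}$. Hence
\begin{equation}\label{eq:gap}
\frac1d\sum_{k=1}^d\Delta_k\le4\sqrt{\frac{2C_0\gap(a)}{\delta qA}} .
\end{equation}

\emph{The ends cannot be learned.}
Take $q=\min\{1,md/(16n)\}$. The number of nonblank samples at $x_k$ has mean at most $m/16$. It therefore exceeds $m/2$ with probability at most $1/8$. The samples at other features are independent of $\pi_k$. By Lemma~\ref{le:hide}, any guess of the end of $\pi_k$ is correct with probability at most $1/8+2^{1-m/2}\le1/4$.

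Apply this to the largest coordinate of $\Dec w'$ in the learner's output at $x_k$. By Markov's inequality, with probability at least $1/2$, at least half of the $d$ guesses are wrong. On that event, Lemma~\ref{le:decode} shows that the left side of \eqref{eq:gap} is at least $\eta/2$. Thus $\gap(a)\ge c\,\delta qA$. The probability bound holds on average over the paths, and hence for some fixed $P$.

\emph{The case $N<N_0$.}
Replace the paths by independent uniform signs $\sigma_k$, and let a nonblank factor at $x_k$ equal $\sigma_k$. Give player $1$ the cost $(\delta A/C_0)\psi(s^1;Y)$ on nonblank scenarios, and set all other costs to zero. Take $q=\min\{1,d/(8n)\}$.

The sign $\sigma_k$ is observed with probability at most $1/8$, so the sign of the learned $s^1$ matches it with probability at most $9/16$. With probability at least $5/14>1/4$, at least $d/8$ signs are therefore missed. By \eqref{eq:psi}, we again have $\gap(a)\ge c\,\delta qA$.

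\emph{Conclusion.}
In both cases $q\ge c\min\{1,Nd/n\}$. Moreover, $qA$ equals $\sqrt q$ for $\cE$ and $q$ for $\cE_b$. Taking the supremum over $\delta$ completes the proof. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm:one}}
The costs of players $2,\dots,N$ are known. Apply Theorem~\ref{thm:browder} to their best-response correspondence, with $z^1$ as the parameter. We obtain a connected set of profiles at which they all best respond, and which meets both $z^1=-1$ and $z^1=1$.

By connectedness, this set contains a chain $z_0,\dots,z_S$ with $z_0^1=-1$, $z_S^1=1$ and $\norm{z_{k+1}-z_k}_\infty\le\varepsilon/4$. Choose a shortest such chain. Its even-indexed points are more than $\varepsilon/4$ apart, so $S\le2(1+8/\varepsilon)^N$. The chain does not depend on the data.

Let $\phi_+(z)$ and $\phi_-(z)$ be the largest expected gains of player $1$ from deviations in $[z^1,1]$ and $[-1,z^1]$, respectively. Both are nonnegative and $2$-Lipschitz. By convexity, at most one is positive. Thus $\phi=\phi_+-\phi_-$ is $4$-Lipschitz and satisfies
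\[
\gap(z_k)=|\phi(z_k)|,\qquad \phi(z_0)\ge0\ge\phi(z_S).
\]

For a fixed $z$, the empirical version of $\phi(z)$ from a batch of $n_0$ samples has expected error at most $C/\sqrt{n_0}$. This follows from the chaining bound of Appendix~A, applied to the one-dimensional class of deviations. Take $n_0=\lceil C\varepsilon^{-2}\rceil$ large enough that the error is at most $\varepsilon/2$ with probability at least $7/8$. Let $\hat\phi(z)$ be the median over $B$ independent batches. By Hoeffding's inequality,
\[
\Pr\{|\hat\phi(z)-\phi(z)|>\varepsilon/2\}\le e^{-cB}.
\]

The learner bisects the index interval $[0,S]$, reusing the same batches at every step. At the midpoint $k$, it returns $z_k$ if $|\hat\phi(z_k)|\le\varepsilon/2$. Otherwise, $k$ replaces the left endpoint if $\hat\phi(z_k)>0$, and the right endpoint if $\hat\phi(z_k)<0$. When the endpoints are adjacent, it returns the left one.

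For the analysis, consider the bisection that never stops early and replaces the left endpoint exactly when $\phi(z_k)>0$. It visits a deterministic set $Q$ of at most $\lceil\log_2S\rceil$ points. With $B=\lceil C\log(2+|Q|_{\max})\rceil$, where $|Q|_{\max}=\lceil\log_2S\rceil$, all estimates on $Q$ are $\varepsilon/2$-accurate with probability at least $3/4$.

On this event, induction shows that the learner follows the deterministic bisection until it stops. An early stop returns a point with $|\phi|\le\varepsilon$. Otherwise, the final adjacent points satisfy $\phi(z_k)\ge0\ge\phi(z_{k+1})$, and the Lipschitz bound gives $|\phi(z_k)|\le\varepsilon$. Since $\log S\le CN\log(e/\varepsilon)$, the sample size $n_0B$ is as claimed. \hfill$\square$

\end{document}
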